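# Distributed Learning without Hardness: Pure Differential Privacy over Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Data owners who train a model together can share one copy of the privacy noise by sampling it inside a secure computation. If all but one of them may collude, this saving rests on computational hardness. We determine how much of it survives against unbounded adversaries when the owners have ideal quantum channels and devices.

For the sum of $m$ bounded vectors in $\mathbb R^d$ with constant $\ell_2$-sensitivity, we give a protocol with mean squared error $O(d(d+m)/\epsilon^2)$. It needs no trusted setup, and gives each owner pure $\epsilon$-differential privacy against a malicious quantum coalition of everyone else. When $m=o(d)$, its error is at most $1+o(1)$ times that of Laplace noise added by a trusted curator.

Our lower bounds assume $\epsilon\le1$ and at least $2d/\epsilon$ records per owner. In this range our rate is optimal, while unconditionally private classical protocols have error $\Omega(md^2/\epsilon^2)$. Corresponding bounds hold for smooth, strongly convex empirical risk minimization, and the quantum bound is tight for bounded condition number. The large gap is specific to pure privacy: allowing $\delta\le\epsilon/(2000m)$ still leaves quantum protocols with error $\Omega(md/\epsilon^2)$.

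## 1 Introduction

Medical and financial records can remain sensitive for decades. Organizations that learn jointly from such records may therefore want a guarantee that does not depend on the future security of a cryptosystem. Differential privacy [2] gives such a guarantee for the released model. In distributed learning, the messages exchanged during training need protection too.

Jayaraman et al. [1] protect these messages with secure multi-party computation (MPC). In their output perturbation method, $m$ parties average their local models and add one copy of the noise of Chaudhuri et al. [3] inside the MPC. This reduces the noise variance by a factor of $m$ compared to perturbing each local model. A single honest party remains protected when all the others collude, provided that they are computationally bounded. We ask whether this proviso can be removed.

With classical messages it cannot. Beimel et al. [4] and Chan et al. [5] showed that unconditionally private counting has error growing with the number of parties. McGregor et al. [6] proved related limits for two parties, and Kairouz et al. [7] showed that randomized response is optimal when each party holds one bit. Combining these ideas with packing arguments [8, 9] gives squared error of order $md^2/\epsilon^2$ in dimension $d$. MPC achieves $d^2/\epsilon^2$.

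Earlier work gives little reason to expect quantum messages to close this gap. Lo [10] showed that they do not permit general unconditionally secure computation. For a binary input encoded in a quantum state, Yoshida and Hayashi [11] showed that a classical mechanism is optimal, although Nam et al. [12] found constant-factor gains in hypothesis testing over larger alphabets. Spencer et al. [13] study trade-offs between privacy and accuracy in entangled sensor networks.

The closest work is by Alabi and Khabiboulline [14], who estimate two-party Hamming distance privately with constant error. Their players must be honest and message-preserving. They leave open whether quantum communication can improve accuracy against arbitrary strategies that retain information. We answer this positively for vector summation, by a factor approaching $2$ for two parties and of order $\min\{m,d\}$ in general. We do not address Hamming distance.

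In this paper, we replace the MPC by one quantum register that visits each party once. A party that publishes all $d$ coordinates of a vector under pure differential privacy needs noise variance of order $d/\epsilon^2$ per coordinate. A party that answers one linear query needs only order $1/\epsilon^2$. Our parties all answer the same query, held in superposition. Each contributes the smaller amount of noise, and the larger amount arises once, in the final measurement.

Reading a vector from phases is the idea of Jordan's gradient algorithm [15], and phases have been used for multi-party summation before [16]. The vectors in our privacy proof come from operator theory. They are the known eigenvectors of the backward shifts on Fock space [17], and their inner products form the normalized Drury–Arveson kernel [18, 19]. What we add is their use as a privacy mechanism whose cost per party and coordinate need not grow with the dimension.

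### 1.1 Contributions

**Aggregation without Cryptography.** For bounded inputs with sensitivity $\Delta$, we give an unconditionally $\epsilon$-private quantum protocol with mean squared error at most
$$d\left(\sqrt{d+2}+\sqrt{4m+2}\right)^2\Delta^2/\epsilon^2$$
(Theorems 3.1 and 3.2). Privacy holds against arbitrary deviations. Accuracy is measured when everyone follows the protocol.

**Output and Gradient Perturbation.** For $m=O(d)$, we match the order of the output perturbation noise of Jayaraman et al. without computational assumptions (Corollary 3.3). We also obtain a gradient method with pure privacy for smooth, strongly convex objectives (Theorem 3.4).

**Matching Lower Bounds.** For $\epsilon\le1$ and at least $2d/\epsilon$ records per party, no quantum protocol improves our aggregation rate, whatever its number of rounds. Classical protocols lose a factor of order $\min\{m,d\}$. We also bound the gain available under approximate privacy (Theorems 3.5 and 3.6). For $m=o(d)$ and a sufficiently large input range, we determine the leading constants (Theorem 3.8).

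## 2 Background on Differential Privacy and Quantum Protocols

This section defines the tasks and the threat model, and recalls a characterization of quantum strategies.

**Notation:** $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. The letter $c$ denotes a positive absolute constant.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all adjacent inputs $D,D'$ and all events $E$. Privacy is *pure* when $\delta=0$.

We consider two tasks.

- In **aggregation**, party $j$ holds $v_j\in\mathbb R^d$ with $\|v_j\|\le R$. Two inputs of a party are adjacent if their distance is at most $\Delta$.
- In **record summation**, party $j$ holds $n$ records in the unit ball, with sum $v_j$. Adjacent inputs differ in one record.

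In both tasks, the *error* of an output $y$ is the worst-case value of $\mathbb E\|y-s\|^2$, where $s=\sum_jv_j$. An aggregation protocol with $R=n$ and $\Delta=2$ solves record summation.

A trusted curator obtains pure privacy by adding Laplace noise with density proportional to $e^{-\epsilon\|z\|/\Delta}$ [3]. Its error is
$$d(d+1)\Delta^2/\epsilon^2. \tag{1}$$
We read the noise in Theorem 3.1 of [1] in this sense. Independent Laplace coordinates of scale $\Delta/\epsilon$ would give only $\sqrt d\,\epsilon$-differential privacy under $\ell_2$-sensitivity.

### 2.2 Quantum Multi-Party Protocols

A protocol involves $m$ parties and an untrusted server that holds no data. They begin with no shared state and exchange finite-dimensional quantum registers according to a fixed finite schedule. The dimensions and the number of rounds are unrestricted. Local operations are arbitrary and depend measurably on the local input.

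At the end, the server announces an output from a finite set. Clipping and rounding put real-valued mechanisms in this form with arbitrarily little additional error.

**Definition 2.1.** A protocol is *$(\epsilon,\delta)$-private* if the following holds for every party $j$. Replace all other participants, including the server, by an arbitrary quantum adversary that outputs a bit. Then this bit is $(\epsilon,\delta)$-differentially private with respect to the input of party $j$. We say *$\epsilon$-private* when $\delta=0$.

For classical protocols we require less. The transcript of an honest execution, including the output, must be differentially private in each party's input. This is semi-honest privacy against all the other participants, who together see every message.

A party's *strategy* is its sequence of local operations for a fixed input. Gutoski and Watrous represent each strategy by a matrix, called its Choi matrix. The next lemma combines their inner product formula, their semidefinite characterization, and their formula for maximum output probabilities. We use it only for lower bounds.

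**Lemma 2.1** ([20]). *Fix a party's incoming and outgoing registers, and let $\mathcal S$ be the set of Choi matrices of all strategies.*

*(a) $\mathcal S$ is compact, contains a positive definite matrix, and is the intersection of the positive semidefinite cone with an affine subspace.*

*(b) The acceptance probabilities of adversaries are exactly the functions $\rho\mapsto\operatorname{tr}(T\rho)$ on $\mathcal S$ with $T\succeq0$ and $\max_{\omega\in\mathcal S}\operatorname{tr}(T\omega)\le1$.*

## 3 Multi-Party Learning over Quantum Channels

We first give the aggregation protocol and apply it to both learning methods. We then show how far it can be improved.

Each party holds $n$ records, and the objective is
$$J(\theta)=\frac1{mn}\sum_{j=1}^m\sum_{i=1}^n\ell(\theta,x_i^{(j)})+\frac\lambda2\|\theta\|^2.$$
The loss is convex, $G$-Lipschitz and $L$-smooth in $\theta\in\mathbb R^d$. Let $\theta^*$ minimize $J$, and put
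$$\kappa=\frac{L+\lambda}{\lambda},\qquad \Gamma=\left(\sqrt{d+2}+\sqrt{4m+2}\right)^2\le12(d+m).$$

### 3.1 Private Aggregation and Output Perturbation

The public parameters are
$$\tau=\frac{\epsilon}{2\Delta},\qquad a=\tau mR,\qquad h=\frac{\pi}{3a},\qquad b=1+\tfrac12\sqrt{(d+2)(4m+2)}.$$
Let $\psi(p)$ be proportional to $(1-\|p\|^2)^{b/2}$ on the unit ball and zero outside, with $\int\psi^2=1$. For a public offset $o\in[0,h)^d$, let
$$\Lambda=\{p\in o+h\mathbb Z^d:\|p\|<1\}.$$
The register has orthonormal basis $\{|p\rangle:p\in\Lambda\}$. Define
$$K_0|p\rangle=\sqrt{1-\|p\|^2}\,|p\rangle,\qquad K_l|p\rangle=p_l|p\rangle\quad(1\le l\le d).$$
Since $\sum_{l=0}^dK_l^*K_l=I$, these are the Kraus operators of a measurement.

**Protocol.**

1. The server prepares the state proportional to $\sum_{p\in\Lambda}\psi(p)|p\rangle$.
2. The register visits each party in turn. Party $j$ applies $|p\rangle\mapsto e^{\mathrm i\tau\langle v_j,p\rangle}|p\rangle$. It then repeats the measurement $(K_0,\dots,K_d)$ until outcome $0$ occurs. It keeps the outcomes and their number secret, and forwards the register.
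3. The server makes a Fourier measurement with outcome $\xi\in C=[-3a,3a)^d$. Its operator density is $(6a)^{-d}|e_\xi\rangle\langle e_\xi|$, where $|e_\xi\rangle=\sum_{p\in\Lambda} e^{\mathrm i\langle\xi,p\rangle}|p\rangle$.
4. The server clips each coordinate of $\xi$ to $[-a,a]$, divides by $\tau$, and rounds to a fine grid.

Step 2 ends with probability one on every input state, since $\max_{p\in\Lambda}\|p\|<1$. The density in Step 3 integrates to $I$, since $6ah=2\pi$.

Let $\mathcal N_v$ be the channel applied in Step 2 by a party holding $v$.

**Theorem 3.1.** *For all $v,v'\in\mathbb R^d$, the map*
$$e^{2\tau\|v-v'\|}\mathcal N_{v'}-\mathcal N_v$$
*is completely positive. Hence the protocol is $\epsilon$-private.*

*Proof.* Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words $w$ over $\{1,\dots,d\}$. Write $p_w=p_{w_1}\cdots p_{w_k}$, with value $1$ for the empty word. For $\|p\|<1$, set
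$$\phi_p=\sqrt{1-\|p\|^2}\sum_wp_w|w\rangle.$$
The sum of $p_wq_w$ over words of length $k$ is $\langle p,q\rangle^k$, so
$$\langle\phi_p,\phi_q\rangle=\frac{\sqrt{(1-\|p\|^2)(1-\|q\|^2)}}{1-\langle p,q\rangle}. \tag{2}$$
In particular, $\phi_p$ is a unit vector. Observing the word $w$ followed by $0$ multiplies $|p\rangle$ by $\langle w|\phi_p\rangle$. Therefore
$$\mathcal N_v(X)=\operatorname{tr}_{\mathcal F}(V_vXV_v^*),\qquad V_v|p\rangle=e^{\mathrm i\tau\langle v,p\rangle}|p\rangle\otimes\phi_p.$$

Put $u=v-v'$. Define $A$ on $\mathcal F$ by $A|lw\rangle=u_l|w\rangle$, with $A$ sending the empty word to zero. For $\zeta\in\mathcal F$, Cauchy–Schwarz gives
$$\|A\zeta\|^2=\sum_w\Big|\sum_lu_l\zeta_{lw}\Big|^2\le\|u\|^2\|\zeta\|^2.$$
Also $A\phi_p=\langle u,p\rangle\phi_p$. Thus $M=\exp(\mathrm i\tau A)$ satisfies
$$V_v=(I\otimes M)V_{v'},\qquad \|M\|\le e^{\tau\|u\|}.$$
With $B=(e^{2\tau\|u\|}I-M^*M)^{1/2}$, we obtain
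$$\big(e^{2\tau\|u\|}\mathcal N_{v'}-\mathcal N_v\big)(X)=\operatorname{tr}_{\mathcal F}\big[(I\otimes B)V_{v'}XV_{v'}^*(I\otimes B)\big].$$
This map is completely positive.

An adversary supplies the register, possibly entangled with its own memory, and measures both afterwards. By complete positivity, every outcome is at most $e^{2\tau\|u\|}$ times as likely under $v$ as under $v'$. For adjacent inputs this factor is at most $e^\epsilon$. $\square$

The proof assumes nothing about the incoming state, so no party has to verify the work of the others. We now bound the error.

**Theorem 3.2.** *There are an offset and a rounding grid, depending only on the public parameters, for which the protocol has error at most*
$$d\,\Gamma\,\Delta^2/\epsilon^2.$$
*The register fits in $\lceil d\log_2(1+\epsilon mR/\Delta)\rceil$ qubits.*

The proof is in Appendix A.1. When $m=o(d)$, this bound is $1+o(1)$ times the curator's error (1).

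For output perturbation, let $\widehat\theta^{(j)}$ minimize party $j$'s average loss plus $\frac\lambda2\|\theta\|^2$. The optimality condition gives $\|\widehat\theta^{(j)}\|\le G/\lambda$. Replacing a record changes the local gradient by at most $2G/n$, so by strong convexity it moves the minimizer by at most $2G/(n\lambda)$. We aggregate $v_j=\widehat\theta^{(j)}/m$, with $R=G/(m\lambda)$ and $\Delta=2G/(mn\lambda)$.

**Corollary 3.3.** *One pass of a register of $\lceil d\log_2(1+\epsilon mn/2)\rceil$ qubits gives an $\epsilon$-private protocol whose output satisfies*
$$\mathbb E\Big\|\widehat\theta^{\rm priv}-\frac1m\sum_{j=1}^m\widehat\theta^{(j)}\Big\|^2\le\frac{4G^2d\,\Gamma}{m^2n^2\lambda^2\epsilon^2}.$$

### 3.2 Gradient Perturbation with Pure Privacy

The average of the local models need not be close to $\theta^*$. To handle arbitrary partitions of the data, we aggregate gradients instead.

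Set $\theta_0=0$ and $\gamma=1-1/(3\kappa)$. In iteration $t=1,\dots,T$, the server sends $\theta_{t-1}$ as a classical message. The parties aggregate
$$v_j=\frac1{mn}\sum_{i=1}^n\nabla\ell(\theta_{t-1},x_i^{(j)})$$
with $R=G/m$, $\Delta=2G/(mn)$ and budget $\epsilon_t=\epsilon(1-\gamma)\gamma^{T-t}$. From the result $y_t$, the server computes
$$\theta_t=\theta_{t-1}-\frac{y_t+\lambda\theta_{t-1}}{L+\lambda}.$$

**Theorem 3.4.** *This protocol is $\epsilon$-private. For $T=\lceil2\kappa\log(1+mn\epsilon)\rceil$ and every data set,*
$$\mathbb E[J(\theta_T)]-J(\theta^*)\le\frac{55\,\kappa^2G^2d\,\Gamma}{\lambda m^2n^2\epsilon^2}.$$

Appendix A.2 contains the proof.

### 3.3 Lower Bounds

We begin with the classical benchmark. Its proof combines the standard independence and packing arguments credited in Section 1.

**Theorem 3.5.** *Let $\epsilon\le1$ and $n\ge2d/\epsilon$. Every $\epsilon$-private classical protocol for record summation has error at least $c\,md^2/\epsilon^2$.*

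Next, both terms in our quantum upper bound are necessary.

**Theorem 3.6.** *Let $\epsilon\le1$, $n\ge2d/\epsilon$ and $0\le\delta\le\epsilon/2000$. Every $(\epsilon,\delta)$-private quantum protocol for record summation has error at least*
$$c\,\frac d{\epsilon^2}\min\Big\{m,\frac\epsilon\delta\Big\},$$
*where $\epsilon/0=\infty$. If $\delta=0$, the error is at least $c\,d(d+m)/\epsilon^2$.*

These theorems are proved in Appendices A.3 and A.4. To transfer them to learning, take $\ell(\theta,x)=-G\langle\theta,x\rangle$, which is $G$-Lipschitz and $L$-smooth for every $L\ge0$. Then
$$J(\theta)-J(\theta^*)=\frac{G^2}{2\lambda m^2n^2}\Big\|\frac{\lambda mn}{G}\theta-s\Big\|^2.$$

**Corollary 3.7.** *Let $\epsilon\le1$ and $n\ge2d/\epsilon$. In units of $G^2/(\lambda m^2n^2\epsilon^2)$, the worst-case expected excess empirical risk is at least:*

- *$c\,md^2$ for $\epsilon$-private classical protocols;*
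- *$c\,d(d+m)$ for $\epsilon$-private quantum protocols;*
- *$c\,md$ for $(\epsilon,\delta)$-private quantum protocols with $\delta\le\epsilon/(2000m)$.*

Thus Theorem 3.4 is optimal in this range when $\kappa=O(1)$. The third bound separates the two methods of [1]. Their gradient perturbation bound is of order $d$ in these units, up to logarithms and the condition number. For small $\delta$, no unconditionally private protocol avoids an additional factor of $m$, even with quantum messages.

For aggregation in high dimension, we can identify the constants.

**Theorem 3.8.** *Let $\epsilon\le1$, $d\to\infty$ and $\epsilon R/(d^2\Delta)\to\infty$. In units of $d^2\Delta^2/\epsilon^2$, the optimal aggregation error under pure $\epsilon$-privacy is:*

- *$1+o(1)$ for a trusted curator;*
- *$(1+o(1))\,m$ for classical protocols;*
- *$1+o(1)$ for quantum protocols, provided that $m=o(d)$.*

Appendix A.3 proves this as well. Finally, the cutoff $\epsilon/\delta$ in Theorem 3.6 is necessary.

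**Proposition 3.9.** *For $\epsilon\le1$ and $0<\delta<1$, there is an $(\epsilon,\delta)$-private quantum aggregation protocol with error $O(d^2\Delta^2/(\epsilon\delta))$ for every $m$.*

The proof is in Appendix A.5. Together with Theorem 3.2, it shows that Theorem 3.6 is tight for $d=1$ throughout its range of $\delta$.

## 4 Comparison of Noise Magnitudes

Table 1 evaluates the aggregation bounds at $d=122$, the dimension of the KDDCup99 task in [1]. The entries come from the formulas; we ran no experiments. The classical row is the standard local method, which we have not shown to be exactly optimal at these finite sizes.

**Table 1:** Mean squared noise per coordinate, in units of $\Delta^2/\epsilon^2$. Quantum entries are upper bounds.

| Method | Adversary | Formula | $m=2$ | $m=10$ | $m=100$ |
|---|---|---|---:|---:|---:|
| Noise inside MPC [1] | Computationally bounded | $d+1$ | 123 | 123 | 123 |
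| Local Laplace noise | Unbounded | $m(d+1)$ | 246 | 1,230 | 12,300 |
| Theorem 3.2 | Unbounded | $\Gamma$ | 205 | 311 | 973 |

With 50,000 training records and $\epsilon=0.5$, as in [1], the register in Corollary 3.3 fits in 1,661 ideal qubits.

## 5 Conclusions

For $\epsilon\le1$ and at least $2d/\epsilon$ records per party, unconditional pure privacy for summation costs error $\Theta(md^2/\epsilon^2)$ with classical messages and $\Theta(d(d+m)/\epsilon^2)$ with quantum messages. In this range, quantum channels can therefore replace MPC in output perturbation, at a constant-factor cost, exactly when the number of parties is at most of the order of the model dimension.

Our protocol assumes ideal quantum operations, and a malicious party can spoil its output. We leave open its gate complexity, the optimal dependence of the learning bound on $\kappa$, and the leading constant when $m$ is comparable to $d$.

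# A Proofs of the Main Theorems

## A.1 Proof of Theorem 3.2

We compute the noise for a continuous register and then pass to the finite grid. Define
$$\Phi(p)=\psi(p)\,\phi_p^{\otimes m}\in\mathcal F^{\otimes m}$$
for $\|p\|<1$, and $\Phi(p)=0$ otherwise.

**Lemma A.1.** *The function $\Phi$ is continuously differentiable, and*
$$\mathcal E:=\sum_{l=1}^d\int\|\partial_l\Phi(p)\|^2\,dp<\frac{d\,\Gamma}4.$$

*Proof.* Write $t=\|p\|^2$. The map $p\mapsto\phi_p$ is smooth on the open ball. Its values are real unit vectors, so $\langle\phi_p,\partial_l\phi_p\rangle=0$.

At $q=p$, the kernel (2) therefore equals $1$ and has vanishing first derivatives. Hence
$$\|\partial_l\phi_p\|^2=\partial_{p_l}\partial_{q_l}\log\langle\phi_p,\phi_q\rangle\Big|_{q=p}=\frac1{1-t}+\frac{p_l^2}{(1-t)^2}.$$
The product rule expresses $\partial_l\Phi$ as a sum of $m+1$ mutually orthogonal terms. Since $\nabla\psi=-bp\,\psi/(1-t)$,
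$$\sum_l\|\partial_l\Phi\|^2=\psi^2\left[\frac{(b^2+m)t}{(1-t)^2}+\frac{md}{1-t}\right].$$
Because $b>2$, both $\Phi$ and its derivatives tend to zero at the boundary of the ball. This proves continuous differentiability.

Under the density $\psi^2$, the variable $t$ has the $\mathrm{Beta}(d/2,b+1)$ distribution. Thus
$$\mathbb E\frac1{1-t}=\frac{d+2b}{2b},\qquad \mathbb E\frac t{(1-t)^2}=\frac{d(d+2b)}{4b(b-1)}.$$
Substitution gives
$$\mathcal E=\frac{d(d+2b)(b^2+2mb-m)}{4b(b-1)}. \tag{3}$$
Put $g=b-1=\frac12\sqrt{(d+2)(4m+2)}$. Dropping the term $-m$, we get
$$\frac{4\mathcal E}d<\frac{(d+2+2g)(g+2m+1)}g=(d+2)+(4m+2)+2g+\frac{(d+2)(2m+1)}g=\Gamma.\qquad\square$$

*Proof of Theorem 3.2.* Let $Z$ have density
$$f(z)=(2\pi)^{-d}\Big\|\int e^{-\mathrm i\langle z,p\rangle}\Phi(p)\,dp\Big\|^2.$$
Plancherel's theorem shows that $f$ integrates to one, and that
$$\mathbb E\|Z\|^2=\mathcal E,\qquad \mathbb Ee^{\mathrm i\langle Z,k\rangle}=\int\langle\Phi(p),\Phi(p+k)\rangle\,dp. \tag{4}$$

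For each offset $o$, define
$$f_o(z)=(6a)^{-d}\Big\|\sum_{p\in o+h\mathbb Z^d}e^{-\mathrm i\langle z,p\rangle}\Phi(p)\Big\|^2,\qquad W(o)=\sum_{p\in o+h\mathbb Z^d}\psi(p)^2.$$
The function $f_o$ has period $6a$ in each coordinate. For $k\in h\mathbb Z^d$,
$$\int_Ce^{\mathrm i\langle z,k\rangle}f_o(z)\,dz=\sum_{p\in o+h\mathbb Z^d}\langle\Phi(p),\Phi(p+k)\rangle. \tag{5}$$
In particular, $f_o$ has mass $W(o)$ on $C$.

Integrate (5) over $o\in[0,h)^d$ and compare with (4). By uniqueness of Fourier coefficients, $\int f_o\,do$ is the density of $Z$ reduced modulo $6a$ into $C$. This reduction cannot increase the norm. Since $\int W(o)\,do=1$,
$$\int\!\!\int_C\|z\|^2f_o(z)\,dz\,do\le\mathcal E\int W(o)\,do.$$
We can therefore fix an offset with $W(o)>0$ such that a variable $Z_o$ with density $f_o/W(o)$ on $C$ satisfies $\mathbb E\|Z_o\|^2\le\mathcal E$.

By the description of $\mathcal N_v$ in Theorem 3.1, the register after Step 2 is the first factor of the pure state
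$$W(o)^{-1/2}\sum_{p\in\Lambda}e^{\mathrm i\tau\langle s,p\rangle}|p\rangle\otimes\Phi(p).$$
The server's outcome has density $f_o(\xi-\tau s)/W(o)$. Equivalently, $\xi=\tau s+Z_o$ modulo $6a$.

Each $\tau s_l$ lies in $[-a,a]$. If $|Z_{o,l}|<2a$, coordinate $l$ does not wrap around, and clipping can only reduce its error. Otherwise the clipped error is at most $2a\le|Z_{o,l}|$. Before rounding, the mean squared error is therefore at most
$$\mathcal E/\tau^2<d\,\Gamma\,\Delta^2/\epsilon^2.$$
The slack does not depend on the inputs, so a sufficiently fine grid preserves the bound.

Finally,
$$|\Lambda|\le(1+2/h)^d\le(1+2a)^d=(1+\epsilon mR/\Delta)^d.\qquad\square$$

## A.2 Proof of Theorem 3.4

*Proof.* In iteration $t$, a party reads a classical value from a finite set and applies the corresponding channel $\mathcal N_v$. Call the combined channel $\mathcal C_t^D$, where $D$ is the party's data set. For adjacent $D,D'$, applying Theorem 3.1 to each classical value shows that $e^{\epsilon_t}\mathcal C_t^{D'}-\mathcal C_t^D$ is completely positive.

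Complete positivity is preserved by tensoring with the identity and by composing with other channels. Replace $\mathcal C_t^D$ by $\mathcal C_t^{D'}$ one iteration at a time. Any adversary's acceptance probability under $D$ is then at most $e^{\sum_t\epsilon_t}\le e^\epsilon$ times its value under $D'$.

For utility, put $\beta=L+\lambda$, and let $z_t$ be the aggregation error in iteration $t$. Smoothness gives, for every value of $z_t$,
$$J(\theta_t)\le J(\theta_{t-1})-\frac{\|\nabla J(\theta_{t-1})\|^2}{2\beta}+\frac{\|z_t\|^2}{2\beta}.$$
Strong convexity gives $\|\nabla J(\theta)\|^2\ge2\lambda(J(\theta)-J(\theta^*))$. Let $E_t=\mathbb E[J(\theta_t)]-J(\theta^*)$. Then $E_0\le G^2/(2\lambda)$, and Theorem 3.2 yields
$$E_t\le\Big(1-\frac1\kappa\Big)E_{t-1}+\frac{2G^2d\,\Gamma}{\beta m^2n^2\epsilon_t^2}.$$
Since $1-1/\kappa\le\gamma^3$,
$$E_T\le\frac{G^2e^{-T/\kappa}}{2\lambda}+\frac{2G^2d\,\Gamma}{\beta m^2n^2\epsilon^2}\sum_{k\ge0}\frac{\gamma^{3k}}{(1-\gamma)^2\gamma^{2k}}.$$
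The series equals $27\kappa^3$, and $e^{-T/\kappa}\le(mn\epsilon)^{-2}$. Substituting $\beta=\kappa\lambda$ gives the claim. $\square$

## A.3 Proofs of Theorems 3.5 and 3.8

We first bound how well one party's vector can be estimated under a prior.

**Lemma A.2.** *Let $\epsilon\le1$. Let $Y$ be the finite-valued output of an $\epsilon$-differentially private mechanism on one party's input, and let $y=y(Y)$ estimate that party's vector $v$. The following bounds hold under priors that do not depend on the mechanism.*

*(a) For record summation with $n\ge2d/\epsilon$,*
$$\mathbb E\|v-y\|^2\ge\frac{d^2}{6000\,\epsilon^2}.$$

*(b) For aggregation and every $0<\eta<1$,*
$$\mathbb E\|v-y\|^2\ge(1-\eta)^2\left(1-e^{\epsilon-\eta^2d/2}-\frac{d^2\Delta}{\epsilon R}\right)\frac{d^2\Delta^2}{\epsilon^2}.$$

*Proof.* (a) Let $r=\lceil d/(16\epsilon)\rceil\le n$. The input consists of $r$ copies of a uniform $u\in\{\pm d^{-1/2}\}^d$, with all other records zero. Any two such inputs differ in at most $r$ records. Given $Y$, every posterior probability is therefore within a factor $e^{\epsilon r}\le e^{d/16+1}$ of its prior value.

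If $d\le32$, the conditional mean squared error is at least $e^{-3}r^2$, because the prior mean squared distance of $ru$ from any fixed point is at least $r^2$.

If $d>32$, consider the coordinates with $u_ly_l\le0$. Each contributes at least $r^2/d$ to the squared error. For fixed $y$, Hoeffding's inequality bounds the prior probability of having fewer than $d/4$ such coordinates by $e^{-d/8}$. The posterior probability is at most $e^{1-d/16}<1/2$. The conditional mean squared error is thus at least $r^2/8$.

Both cases give at least $r^2/21\ge d^2/(6000\epsilon^2)$.

(b) Draw $v$ uniformly from the ball of radius $R$, and put $r=d\Delta/\epsilon$. We may assume $r<R$, since otherwise the bound is vacuous. Fix an outcome $Y=x$ and its estimate $y$. On the set
$$U_x=\{v:\|v\|\le R-r,\ \|v-y\|\le(1-\eta)r\},$$
consider the dilation $v'=y+(v-y)/(1-\eta)$. It moves each point by at most $\eta r$, so $v'$ remains in the ball.

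The segment from $v$ to $v'$ can be traversed in at most $\eta d/\epsilon+1$ adjacent steps. Hence $\mathbb P(x\mid v)\le e^{\eta d+\epsilon}\,\mathbb P(x\mid v')$. Changing variables gives
$$\int_{U_x}\mathbb P(x\mid v)\,dv\le e^{\eta d+\epsilon}(1-\eta)^d\int_{\|v'\|\le R}\mathbb P(x\mid v')\,dv'.$$
The prefactor is at most $e^{\epsilon-\eta^2d/2}$. Sum over $x$, divide by the volume of the ball, and use $\mathbb P(\|v\|>R-r)\le dr/R$. We obtain
$$\mathbb P\big(\|v-y\|\le(1-\eta)r\big)\le e^{\epsilon-\eta^2d/2}+dr/R,$$
which proves (b). $\square$

*Proof of Theorem 3.5.* Draw the parties' inputs independently from the prior in (a), and let $Y$ be the transcript. The probability of a transcript is a product of one factor for each participant, depending only on the transcript and that participant's input. The inputs therefore remain independent given $Y$. Since the output is a function of $Y$,
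$$\mathbb E\|s-y\|^2\ge\mathbb E\|s-\mathbb E[s\mid Y]\|^2=\sum_{j=1}^m\mathbb E\|v_j-\mathbb E[v_j\mid Y]\|^2. \tag{6}$$
After averaging over the other inputs, $Y$ is still $\epsilon$-differentially private in the input of party $j$. Lemma A.2(a) bounds every term of (6). $\square$

*Proof of Theorem 3.8.* With $\eta=d^{-1/4}$, the bound in Lemma A.2(b) is $(1-o(1))d^2\Delta^2/\epsilon^2$. Setting all inputs but one to zero gives the lower bounds for the curator and for quantum protocols, whose outputs are differentially private. Using this prior for every party in (6) gives the classical lower bound.

The upper bounds follow, respectively, from (1), from adding Laplace noise at each party, and from Theorem 3.2. $\square$

## A.4 Proof of Theorem 3.6

Simulating a private mechanism on two inputs by randomized response is a known technique [7, 11, 21]. We need a version for interactive quantum strategies whose loss is linear in $\delta$.

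**Lemma A.3.** *Let $\alpha\ge0$, and suppose that the strategies $\rho^+,\rho^-\in\mathcal S$ satisfy*
$$\mathbb P[\text{accept}\mid\rho^\pm]\le e^2\,\mathbb P[\text{accept}\mid\rho^\mp]+(e^2-1)\alpha/2$$
*for every adversary. Put $q=1/(1+e^2)$. Then there are strategies $\omega,\pi^+,\pi^-\in\mathcal S$ with*
$$\frac{\rho^\pm+\alpha\omega}{1+\alpha}=(1-q)\pi^\pm+q\pi^\mp.$$

*Proof.* Put $\delta'=(e^2-1)\alpha/2$. We claim that $Q=\rho^+-e^2\rho^-$ belongs to the closed convex set
$$\{\delta'\omega-P:\omega\in\mathcal S,\ P\succeq0\}.$$
Otherwise, a nonzero Hermitian matrix $T$ strictly separates $Q$ from this set. Since $P$ is an arbitrary positive semidefinite matrix, $T\succeq0$, and
$$\operatorname{tr}(TQ)>\delta'\max_{\omega\in\mathcal S}\operatorname{tr}(T\omega).$$
The maximum is positive by Lemma 2.1(a), so we may scale it to $1$. Lemma 2.1(b) then supplies an adversary that contradicts the hypothesis.

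By this claim and symmetry, there are $\omega^\pm\in\mathcal S$ with $\rho^\pm\preceq e^2\rho^\mp+\delta'\omega^\pm$. Set
$$\omega=\frac{\omega^++\omega^-}2,\qquad \widetilde\rho^\pm=\frac{\rho^\pm+\alpha\omega}{1+\alpha}.$$
Since $\delta'\omega^\pm\preceq(e^2-1)\alpha\omega$, we have $\widetilde\rho^\pm\preceq e^2\widetilde\rho^\mp$. Therefore
$$\pi^\pm=\frac{e^2\widetilde\rho^\pm-\widetilde\rho^\mp}{e^2-1}$$
are positive semidefinite affine combinations of elements of $\mathcal S$. They belong to $\mathcal S$ by Lemma 2.1(a). Substitution gives $(1-q)\pi^\pm+q\pi^\mp=\widetilde\rho^\pm$. $\square$

*Proof of Theorem 3.6.* Set
$$r=\lceil1/\epsilon\rceil,\qquad k=\min\{m,\lfloor\epsilon/(2000\delta)\rfloor\},\qquad\alpha=2\delta/\epsilon,$$
with $k=m$ if $\delta=0$. Then $k\ge1$, $\epsilon r\le2$, $dr\le n$ and $k\alpha\le1/1000$.

For each $j\le k$ and each coordinate $l$, give party $j$ exactly $r$ copies of $\sigma_{jl}e_l$. Here $e_l$ is the $l$-th standard basis vector, and the signs are independent and uniform. All other records are zero.

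Fix $l$, condition on the signs in all other coordinates, and write $\sigma_j=\sigma_{jl}$. Each party $j\le k$ now has two possible strategies $\rho_j^\pm$, whose inputs differ in $r$ records. Applying the privacy inequality $r$ times gives a multiplicative factor at most $e^2$ and an additive term
$$\delta\,\frac{e^{\epsilon r}-1}{e^\epsilon-1}\le(e^2-1)\frac\delta\epsilon.$$
So Lemma A.3 applies to each of these parties.

Replace their strategies, one at a time, by $(\rho_j^{\sigma_j}+\alpha\omega_j)/(1+\alpha)$. For fixed signs, the rest of the network is an adversary in the sense of Lemma 2.1(b). Each replacement therefore changes the probability of any output event by at most $\alpha$. The total change is at most $1/1000$.

By Lemma A.3 and linearity, the modified output can be generated as follows. Each party flips its sign independently with probability $q$ to obtain $\sigma_j'$, and then runs $\pi_j^{\sigma_j'}$. Conditioned on $\sigma'$ and the output $y$, the original signs are independent. Each has variance $4q(1-q)\ge0.4$.

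Under this conditioning, write
$$X=\sum_{j\le k}\sigma_j-y_l/r=U+\mu,$$
where $U$ is centered and $\mu$ is constant. Then $\nu=\mathbb EU^2\ge0.4k$. The independent centered summands of $U$ are bounded by $2$ in absolute value, so
$$\mathbb EU^4\le3\nu^2+4\nu\le13\nu^2,\qquad \mathbb EX^4\le8(13\nu^2+\mu^4)\le104(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(X^2\ge k/5)\ge1/416$.

In the original protocol, this event has probability at least $1/416-1/1000>1/1000$. Since $s_l-y_l=rX$,
$$\mathbb E(s_l-y_l)^2\ge\frac{k}{5000\,\epsilon^2}.$$
Averaging over the conditioned signs and summing over $l$ proves the first bound, because $k\ge\min\{m,\epsilon/\delta\}/4000$.

If $\delta=0$, we may instead set the records of all parties but one to zero and apply Lemma A.2(a) to the output. This gives error at least $d^2/(6000\epsilon^2)$. The larger of the two bounds is at least $d(d+m)/(12000\epsilon^2)$. $\square$

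## A.5 Proof of Proposition 3.9

*Proof.* Omit the measurements in Step 2, and use $\tau=\sqrt{\epsilon\delta/2}/\Delta$. Each party now applies a unitary. The unitaries for adjacent inputs differ by at most $\tau\Delta$ in operator norm.

After purifying the adversary's state, the triangle inequality shows that its acceptance probabilities $P,P'$ on adjacent inputs satisfy $\sqrt P\le\sqrt{P'}+\tau\Delta$. Hence
$$P\le(1+\epsilon)P'+(1+1/\epsilon)\tau^2\Delta^2\le e^\epsilon P'+\delta.$$

For accuracy, keep $a=\tau mR$ and $h=\pi/(3a)$, and choose $b=1+\sqrt{(d+2)/2}>2$. The argument of Appendix A.1 applies with $\Phi=\psi$. Its quantity $\mathcal E$ is given by (3) with $m$ replaced by $0$, and is $O(d^2)$. The error is therefore $O(d^2/\tau^2)=O(d^2\Delta^2/(\epsilon\delta))$. $\square$
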